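\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Leftover hashing by averaging the distinguisher:\\
An elementary proof of the measured smooth entropy bound}
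\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the leftover hash lemma of [Regula and Tomamichel,
arXiv:2603.04493], which bounds the trace distance error of privacy
amplification by the measured smooth collision divergence. The constants and
assumptions are those of the original: the quantum side information is
finite-dimensional, and distinct inputs collide under the hash with probability
exactly $1/|\Z|$, where $\Z$ is the output alphabet. We average the optimal
distinguishing observables over the hash function, bound the result by expanding
one square, and measure in its eigenbasis. The scalar Cauchy--Schwarz inequality
then gives the theorem from the definition of the divergence. The proof needs no
Hermitian smoothing, Bures norm, convex duality or data processing inequality.
The same construction recovers the known bounds in terms of measured R\'enyi
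entropies of order $\alpha\in(1,2]$ and purified distance smooth min-entropy, as
well as the smooth bound for partial-trace decoupling with unitary 2-designs.
\end{abstract}

\tableofcontents

\section{Introduction}

Privacy amplification turns a string $X$ that is partly known to an adversary
$E$ into a shorter string that is nearly uniform and secret. The leftover hash
lemma~\cite{ILL89,BBCM95} guarantees that a random universal hash function does
this, with an error controlled by the collision entropy of the source. The
guarantee improves if one first smooths the source by discarding a small amount
of probability.

Both ideas extend to quantum adversaries~\cite{RK05,Ren05,TSSR11}, but the bounds
first obtained by smoothing over nearby quantum states fell short of the
classical ones. Regula and Tomamichel~\cite{RT26} closed this gap using measured
smoothing, a notion introduced for the max-relative entropy in~\cite{RLD26}: one
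measures first, and then smooths the distribution of the outcomes. Their main
theorem \cite[Theorem~14]{RT26} yields the optimal second-order rate and the
error exponent of Dupuis~\cite{Dup23}. It has since been shown to be tight up to
a constant factor for strongly 4-universal hashing~\cite{RC26}.

The statement of this theorem involves only classical smoothing, but its proof
goes through a quantum reformulation. The divergence is first identified with the
least Bures norm of a Hermitian, possibly non-positive, approximation of the
state. This takes Lagrange duality, an explicit solution of the classical
smoothing problem, Kadison's inequality, and a separate analysis of singular
reference states \cite[Theorem~2 and Lemmas~3--6]{RT26}. A hashing bound is then
proved for Hermitian operators \cite[Lemmas~12 and~13]{RT26}, and monotonicity of
the Bures norm is used to make the optimal approximation classical--quantum.
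Later work retains this route. Tan, Regula and Tomamichel~\cite{TRT26} follow it
for wider classes of hash functions, and Shteyner, Gangwar and
Gour~\cite{SGG26} for decoupling and convex splitting. Regula and Cheng
\cite[Lemma~8]{RC26} start from the theorem and convert it, again by duality,
into an equivalent hypothesis testing bound. Here we show that the reformulation
can be omitted altogether.

\subsection{Summary of results}

Let $\Delta$ be the expected trace distance error when a classical--quantum state
$\rho_{XE}$ is hashed to an alphabet $\Z$, with distinct inputs colliding with
probability exactly $1/|\Z|$. In Lemma~\ref{lem:average} we write down an
observable $W_{XE}$, the average of the optimal distinguishers, that satisfies
\begin{equation}\label{eq:summary}
  \Tr \rho_{XE} W = \Delta, \qquad \|W\|_\infty \le 1, \qquad
  \Tr_X W^2 \le \frac{|\Z|-1}{4}\,\id_E .
\end{equation}
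Once $W$ is measured, $\Delta$ is the mean of a bounded random variable whose
second moment under $\id_X\otimes\sigma_E$ is controlled for every state
$\sigma_E$. Discarding probability $\ve$ lowers this mean by at most $\ve$, and
Cauchy--Schwarz bounds what remains. The result is
\begin{equation}
  \Delta \le \ve + \frac12\sqrt{(|\Z|-1)\,
  Q_2^{\ve,\MM}(\rho_{XE}\|\id_X\otimes\sigma_E)},
\end{equation}
where $\log Q_2^{\ve,\MM}$ is the measured smooth collision divergence.
Theorem~\ref{thm:main} gives the whole of \cite[Theorem~14]{RT26}, including its
min-entropy and key length statements. Its proof is contained in
Sections~\ref{sec:divergence} and~\ref{sec:hashing} and uses nothing beyond the
spectral theorem and elementary inequalities.

The remaining sections are not needed for that proof. They use the same idea to
rederive the R\'enyi bound of~\cite{RT26} (Corollary~\ref{cor:renyi}), the
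purified distance bound of~\cite{TRT26} for normalised states
(Corollary~\ref{cor:purified}), and the smooth decoupling bound of~\cite{RT26}
(Theorem~\ref{thm:decoupling}). Appendix~\ref{app:variational} gives a short
proof of the variational formula that we bypass.

The ingredients have precedents. Averaging a distinguisher over the seed is how
one passes between extractors and samplers~\cite{Zuc97}, and the classical
counterpart of~\eqref{eq:summary} is a variance bound of the kind used in
pairwise independent sampling~\cite{CG89}; see~\cite{BFS17,CW26} for
operator-valued versions of this viewpoint. The square that we expand is the
usual proof of Bessel's inequality with operator coefficients, an inequality
familiar from non-commutative Khintchine theory~\cite{HM07}. Measuring in the
eigenbasis of a test operator is standard for measured
divergences~\cite{BFT17,RT26}.

The closest work in method is that of Cheng, Gao, Li and Qiu~\cite{CGLQ26}. To
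find strong converse exponents, including that of privacy amplification, they use
a bounded observable whose mean is the error and whose second moment is
controlled. From it they compare $1-\Delta$ with a binary testing error up to a
constant factor \cite[Lemma~3]{CGLQ26}. Wilde~\cite{Wil26} analyses convex
splitting through a single test that works against all reference states. We claim
no priority for these devices. Our contribution is to show that the sharp
operator bound in~\eqref{eq:summary}, followed by one measurement, proves the
measured smooth entropy theorem with its exact constants.

\section{Preliminaries}

\subsection{Smooth divergences and conditional entropies}

We use the definitions of~\cite{RT26}. Hilbert spaces are finite-dimensional,
alphabets are finite, states have trace one, and $\log$ and $\exp$ share a base.
We write $a_+$ for the positive part of a number or Hermitian operator and
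$\|\cdot\|_\infty$ for the operator norm. We set $0/0=0$, $a/0=\infty$ for $a>0$,
and $\inf\emptyset=\infty$. An upper bound containing an infinite divergence is
read as $+\infty$.

For a real vector $v$, let
$\|v\|_+ := \max\{\sum_i (v_i)_+,\ \sum_i(-v_i)_+\}$. Given a probability
distribution $p$ and $\ve\in[0,1)$, the smoothing ball is
\begin{equation}
  \B^\ve(p) := \Big\{ r\ge0 \;\Big|\; \sum\nolimits_i r_i\le1,\;
  \|p-r\|_+\le\ve \Big\}.
\end{equation}
For a vector $q\ge0$, the exponentials of the smooth collision divergence and of
the smooth max-relative entropy are
\begin{equation}
  Q_2^\ve(p\|q) := \inf_{r\in\B^\ve(p)} \sum_i \frac{r_i^2}{q_i}, \qquad
  Q_{\max}^\ve(p\|q) := \inf_{r\in\B^\ve(p)} \max_i \frac{r_i}{q_i}.
\end{equation}
Let $\MM$ be the set of measurements, that is, of maps
$\M(\cdot)=(\Tr M_i\,\cdot\,)_i$ given by finitely many $M_i\ge0$ with
$\sum_iM_i=\id$. For a state $\rho$, an operator $\omega\ge0$, and
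$\star\in\{2,\max\}$, define
\begin{align}
  Q_\star^{\ve,\MM}(\rho\|\omega)
    &:= \sup_{\M\in\MM} Q_\star^\ve\big(\M(\rho)\,\|\,\M(\omega)\big),
    \label{eq:measured}\\
  H_2^{\ve,\MM,\uparrow}(X|E)_\rho
    &:= -\log\inf_{\sigma_E} Q_2^{\ve,\MM}(\rho_{XE}\|\id_X\otimes\sigma_E),
\end{align}
where $\sigma_E$ ranges over states. Using $Q_{\max}^{\ve,\MM}$ in the last line
defines $H_{\min}^{\ve,\MM,\uparrow}(X|E)_\rho$.

\subsection{Hash functions and extractable randomness}

We write a classical--quantum (CQ) state as
$\rho_{XE}=\sum_x\proj{x}\otimes\rho_x$, absorbing the probabilities into the
operators $\rho_x\ge0$. A random function $f\colon\X\to\Z$ has output and
expected error
\begin{equation}
  \rho^f_{ZE} := \sum_x \proj{f(x)}\otimes\rho_x, \qquad
  \Delta := \EE_f\,\frac12\Big\|\rho^f_{ZE}
  -\frac{\id_Z}{|\Z|}\otimes\rho_E\Big\|_1 .
\end{equation}
The family from which $f$ is drawn is \emph{$2^*$-universal} if
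$\Pr_f[f(x)=f(x')]=1/|\Z|$ for all $x\ne x'$, and \emph{2-universal} if these
probabilities are at most $1/|\Z|$. A uniformly random function is
$2^*$-universal for every $\Z$. The extractable randomness $\ell_\ve(\rho_{XE})$
is the largest $\log|\Z|$ for which some family of functions has
$\Delta\le\ve$.

\section{Two inequalities for the measured smooth collision divergence}
\label{sec:divergence}

We need two facts about $Q_2^{\ve,\MM}$. Both follow from results
of~\cite{RT26} (Theorem~2 and Lemma~9 there), but we prove them directly from the
definition, without solving the smoothing problem.

\begin{lemma}[Mean of an observable]\label{lem:mean}
For every state $\rho$, operator $\omega\ge0$, Hermitian operator $W$, and
$\ve\in[0,1)$,
\begin{equation}
  \Tr\rho W \le \ve\,\|W\|_\infty
  + \sqrt{\Tr(\omega W^2)\; Q_2^{\ve,\MM}(\rho\|\omega)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\M$ measure in an orthonormal eigenbasis of $W$, with eigenvalues $w_i$, and
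put $p=\M(\rho)$ and $q=\M(\omega)$. Take any $r\in\B^\ve(p)$ with
$\sum_i r_i^2/q_i<\infty$, so that $r_i=0$ whenever $q_i=0$. Using
$p_i\le(p_i-r_i)_++r_i$ and then Cauchy--Schwarz,
\begin{equation}
  \Tr\rho W \le \sum_i |w_i|\,p_i
  \le \ve\,\|W\|_\infty + \sum_i |w_i|\,r_i
  \le \ve\,\|W\|_\infty
  + \sqrt{\sum_i w_i^2q_i}\,\sqrt{\sum_i\frac{r_i^2}{q_i}} .
\end{equation}
Here $\sum_iw_i^2q_i=\Tr\omega W^2$. The infimum of the last sum over $r$ is
$Q_2^\ve(p\|q)$, which is at most $Q_2^{\ve,\MM}(\rho\|\omega)$
by~\eqref{eq:measured}.
\end{proof}

\begin{lemma}[Comparison with max-relative entropy]\label{lem:max}
For every state $\rho$, operator $\omega\ge0$, and $\ve\in[0,1)$,
\begin{equation}
  Q_2^{\ve,\MM}(\rho\|\omega) \le (1-\ve)\,Q_{\max}^{\ve,\MM}(\rho\|\omega).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to compare $Q_2^\ve(p\|q)$ and $Q_{\max}^\ve(p\|q)$ for each
measurement. Suppose that $r\in\B^\ve(p)$ and $r\le\lambda q$. The pointwise
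minimum of $p$ and $r$ has total mass $1-\sum_i(p_i-r_i)_+\ge1-\ve$. Scale it
down to a vector $s$ of mass exactly $1-\ve$. Since $s\le p$, we have
$s\in\B^\ve(p)$. Since $s\le\lambda q$, we have
$\sum_is_i^2/q_i\le\lambda(1-\ve)$.
\end{proof}

\section{Achievability for privacy amplification}

\subsection{Leftover hashing with an averaged distinguisher}\label{sec:hashing}

The hash family enters only through the following lemma.

\begin{lemma}[Averaged distinguisher]\label{lem:average}
For every CQ state $\rho_{XE}$ and every $2^*$-universal family of functions
$f\colon\X\to\Z$, there is a Hermitian operator $W=\sum_x\proj{x}\otimes W_x$
such that
\begin{equation}\label{eq:properties}
  \Tr\rho_{XE}W=\Delta, \qquad \|W\|_\infty\le1-\frac1{|\Z|}, \qquad
  \sum_xW_x^2\le\frac{|\Z|-1}{4}\,\id_E .
\end{equation}
\end{lemma}

\begin{proof}
Write $m=|\Z|$ and $c=1-1/m$. If $m=1$, take $W=0$; so assume $c>0$. Consider the
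centred indicators $g_x(f,z):=\delta_{f(x),z}-1/m$. For each $f$ they satisfy
$\sum_z|g_x|=2c$ and $\sum_zg_xg_{x'}=\delta_{f(x),f(x')}-1/m$. Thus
$2^*$-universality says that they are orthogonal:
\begin{equation}\label{eq:orthogonal}
  \EE_f\sum_z g_x\,g_{x'} = c\,\delta_{x,x'} .
\end{equation}
The $z$th diagonal block of $\rho^f_{ZE}-\frac1m\id_Z\otimes\rho_E$ is
$\sum_xg_x(f,z)\rho_x$. Let $S(f,z)$ be the sign of this Hermitian operator,
taken to be $+1$ on its kernel, so that $S^2=\id_E$. Define
\begin{equation}\label{eq:W}
  W_x := \frac12\,\EE_f\sum_z g_x(f,z)\,S(f,z).
\end{equation}
The first property holds because
\begin{equation}
  \Delta = \frac12\,\EE_f\sum_z\Tr\Big[S\sum_xg_x\rho_x\Big]
  = \sum_x\Tr\rho_xW_x .
\end{equation}
The second holds because $\|W_x\|_\infty\le\frac12\EE_f\sum_z|g_x|=c$. For the
third, we expand the square of a Hermitian operator:
\begin{equation}\label{eq:square}
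  0 \le \EE_f\sum_z\Big(\frac c2\,S-\sum_xg_xW_x\Big)^2
  = \frac{c^2m}{4}\,\id_E - 2c\sum_xW_x^2 + c\sum_xW_x^2 .
\end{equation}
Each of the two cross terms equals $-c\sum_xW_x^2$ by~\eqref{eq:W}, and the last
term comes from~\eqref{eq:orthogonal}. Dividing by $c$ and using $cm=m-1$
finishes the proof.
\end{proof}

We can now prove the main theorem of Regula and Tomamichel.

\begin{theorem}[{\cite[Theorem~14]{RT26}}]\label{thm:main}
Let $\rho_{XE}$ be a CQ state and let $f\colon\X\to\Z$ be drawn from a
$2^*$-universal family. For all states $\sigma_E$ and all $\ve\in[0,1)$,
\begin{equation}\label{eq:main}
\begin{aligned}
  \EE_f\,\frac12\Big\|\rho^f_{ZE}-\frac{\id_Z}{|\Z|}\otimes\rho_E\Big\|_1
  &\le \ve+\frac12\sqrt{(|\Z|-1)\,
       Q_2^{\ve,\MM}(\rho_{XE}\|\id_X\otimes\sigma_E)}\\
  &\le \ve+\frac12\sqrt{(|\Z|-1)(1-\ve)\,
       Q_{\max}^{\ve,\MM}(\rho_{XE}\|\id_X\otimes\sigma_E)} .
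\end{aligned}
\end{equation}
Moreover, whenever $0<\mu<\ve<1$,
\begin{equation}\label{eq:length}
\begin{aligned}
  \ell_\ve(\rho_{XE})
  &\ge H_2^{\ve-\mu,\MM,\uparrow}(X|E)_\rho-\log\frac1{4\mu^2}\\
  &\ge H_{\min}^{\ve-\mu,\MM,\uparrow}(X|E)_\rho-\log\frac{1-\ve+\mu}{4\mu^2}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:mean} to the operator $W$ of Lemma~\ref{lem:average}, with
$\omega=\id_X\otimes\sigma_E$. Since
$\Tr\omega W^2=\Tr\big[\sigma_E\sum_xW_x^2\big]\le(|\Z|-1)/4$, this gives the
first line of~\eqref{eq:main}.

For the first line of~\eqref{eq:length}, let
$Q=\inf_{\sigma_E}Q_2^{\ve-\mu,\MM}(\rho_{XE}\|\id_X\otimes\sigma_E)$. The
maximally mixed $\sigma_E$ shows that $Q\le\dim E$, and the one-outcome
measurement shows that $Q\ge(1-\ve+\mu)^2/|\X|>0$. Hash with a uniformly random
function to an alphabet of size $|\Z|=\lfloor4\mu^2/Q\rfloor+1$. By what we have
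just proved, $\Delta\le\ve-\mu+\frac12\sqrt{(|\Z|-1)Q}\le\ve$. Hence
$\ell_\ve(\rho_{XE})\ge\log|\Z|\ge\log(4\mu^2/Q)$.

In both displays, the second line follows from Lemma~\ref{lem:max}.
\end{proof}

\begin{remark}
The proof gives slightly more than~\eqref{eq:main}. The additive term $\ve$ can
be replaced by $(1-1/|\Z|)\ve$. The supremum over measurements can be replaced by
a single measurement, independent of $\ve$ and $\sigma_E$: read $x$, then measure
$E$ in an eigenbasis of $W_x$. Also, \eqref{eq:main} holds when
$\Tr\rho_{XE}\le1$. The only change is to give $s$ the mass
$(\Tr\rho_{XE}-\ve)_+$ in Lemma~\ref{lem:max}.
\end{remark}

\begin{remark}
For a family that is only 2-universal, \eqref{eq:main} holds with $2(|\Z|-1)$ in
place of $|\Z|-1$. This is the one-bit loss found in~\cite{TRT26}. Indeed, the
Gram matrix $G_{xx'}=\EE_f\sum_zg_xg_{x'}$ is positive semidefinite, with
diagonal entries $c$ and non-positive off-diagonal entries. For a real vector $a$
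with entrywise modulus $|a|$, it follows that
\[
  a^{\mathsf T}Ga \le a^{\mathsf T}Ga+|a|^{\mathsf T}G|a|
  \le 2c\,a^{\mathsf T}a .
\]
So $G\le2c\,\id$, and therefore
$\sum_{x,x'}G_{xx'}W_xW_{x'}\le2c\sum_xW_x^2$. Replacing $\frac c2S$ by $cS$
in~\eqref{eq:square} now gives $0\le c^2m\,\id_E-2c\sum_xW_x^2$, that is,
$\sum_xW_x^2\le\frac{m-1}{2}\id_E$. No other step uses universality.
\end{remark}

\subsection{From the averaged distinguisher to R\'enyi and min-entropy bounds}

The operator $W$ does not depend on which entropy we intend to use, so other
bounds can be read off from Lemma~\ref{lem:average} directly. Let
$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_ip_i^\alpha q_i^{1-\alpha}$ and
\[
  H_\alpha^{\MM,\uparrow}(X|E)_\rho := -\inf_{\sigma_E}\sup_{\M\in\MM}
  D_\alpha\big(\M(\rho_{XE})\,\|\,\M(\id_X\otimes\sigma_E)\big).
\]
The following gives the one-shot bound of \cite[Theorem~16]{RT26}. The H\"older
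step is the one used in \cite[Lemma~11]{RT26}; see also~\cite{RC26}.

\begin{corollary}\label{cor:renyi}
For every CQ state, every $2^*$-universal family, and every $\alpha\in(1,2]$,
\begin{equation}
  \Delta \le \left[\frac{|\Z|-1}{4}\,
  \exp\big(-H_\alpha^{\MM,\uparrow}(X|E)_\rho\big)\right]^{\frac{\alpha-1}{\alpha}}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $\sigma_E$ and take $w,p,q$ as in the proof of Lemma~\ref{lem:mean}, with $W$
from Lemma~\ref{lem:average} and $\omega=\id_X\otimes\sigma_E$. We may assume
$D_\alpha(p\|q)<\infty$. H\"older's inequality with $\beta=\alpha/(\alpha-1)$
gives
\[
  \Delta \le \sum_i|w_i|\,p_i
  \le \Big(\sum_ip_i^\alpha q_i^{1-\alpha}\Big)^{1/\alpha}
      \Big(\sum_i|w_i|^\beta q_i\Big)^{1/\beta}.
\]
As $\beta\ge2$ and $|w_i|\le1$, the last sum is at most
$\sum_iw_i^2q_i\le(|\Z|-1)/4$. Bound the first factor by its supremum over
measurements and optimise over $\sigma_E$.
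\end{proof}

The conventional smooth min-entropy $H_{\min}^{\sqrt\ve,P,\uparrow}(X|E)_\rho$,
with purified distance radius $\sqrt\ve$, is the supremum of $-\log\lambda$ over
all numbers $\lambda$, states $\sigma_E$ and operators $\rho'$ such that
\begin{equation}\label{eq:purified}
  0\le\rho'\le\lambda\,\id_X\otimes\sigma_E, \qquad \Tr\rho'\le1, \qquad
  F:=\big\|\sqrt{\rho}\sqrt{\rho'}\big\|_1\ge\sqrt{1-\ve}.
\end{equation}
The next bound gives \cite[Theorem~1]{TRT26} for normalised states.

\begin{corollary}\label{cor:purified}
For every CQ state, every $2^*$-universal family, and every $\ve\in[0,1)$,
\begin{equation}
  \Delta \le \ve+\frac12\sqrt{(|\Z|-1)(1-\ve)(1+3\ve)\,
  \exp\big(-H_{\min}^{\sqrt\ve,P,\uparrow}(X|E)_\rho\big)} .
\end{equation}
\end{corollary}

\begin{proof}
Take $\lambda,\sigma_E,\rho'$ as in~\eqref{eq:purified}. By Uhlmann's
theorem~\cite{Uhl76}, $\rho$ and $\rho'$ have purifications $\psi$ and $\phi$
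with $\langle\phi|\psi\rangle=F$. Put $u=a\phi$ with $a=(1-\ve)/F$. Then
$\langle u|\psi\rangle=1-\ve$ and $\|u\|^2\le a^2\le1-\ve$. With $W$ from
Lemma~\ref{lem:average}, it follows that
\[
  \|\psi-u\|^2\le\ve, \qquad \|2\psi-u\|^2\le1+3\ve, \qquad
  \|Wu\|^2=a^2\Tr\rho'W^2\le(1-\ve)\,\lambda\,\frac{|\Z|-1}{4}.
\]
Insert these into
\[
  \Delta=\langle\psi|W|\psi\rangle
  =\langle\psi-u|W|\psi-u\rangle+\operatorname{Re}\langle2\psi-u|W|u\rangle
  \le\|\psi-u\|^2+\|2\psi-u\|\,\|Wu\|
\]
and take the infimum over $\lambda$.
\end{proof}

\subsection{Extension to decoupling}

In decoupling, the hash function is replaced by a random unitary $U$ on
$A=A_1A_2$, followed by discarding $A_2$. The distribution of $U$ is a
\emph{unitary 2-design} if $\EE_U\,U^{\otimes2}K(U^\dagger)^{\otimes2}$ equals the
Haar average for every operator $K$. Our argument carries over once we have an
analogue of the orthogonality relation~\eqref{eq:orthogonal}. It gives the smooth
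bound of \cite[Theorem~17]{RT26}, with the dimension factor retained as
in~\cite{SGG26}.

\begin{theorem}\label{thm:decoupling}
Let $A=A_1A_2$ with $|A_1|\ge2$, and let $U$ be drawn from a unitary 2-design on
$A$. For all states $\rho_{AE}$ and $\sigma_E$ and all $\ve\in[0,1)$,
\begin{equation}\label{eq:decoupling}
  \EE_U\frac12\Big\|\Tr_{A_2}\big[U\rho_{AE}U^\dagger\big]
  -\frac{\id_{A_1}}{|A_1|}\otimes\rho_E\Big\|_1
  \le \ve+\frac12\sqrt{\kappa\,
  Q_2^{\ve,\MM}(\rho_{AE}\|\id_A\otimes\sigma_E)},
\end{equation}
where $\kappa:=|A|(|A_1|^2-1)/(|A|^2-1)\le|A_1|/|A_2|$.
\end{theorem}

\begin{proof}
Put $\Phi_U(Y)=\Tr_{A_2}[UYU^\dagger]-\Tr(Y)\,\id_{A_1}/|A_1|$ and
$c=\kappa/|A_1|$. For traceless Hermitian $Y,Y'$ on $A$, we claim that
\begin{equation}\label{eq:orthogonal2}
  \EE_U\Tr\big[\Phi_U(Y)\,\Phi_U(Y')\big]=c\,\Tr YY' .
\end{equation}
By the 2-design property, the left side is a symmetric bilinear form invariant
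under unitary conjugation. Conjugation acts irreducibly on traceless Hermitian
operators, so the form is a multiple of $\Tr YY'$. To find the multiple, sum
$\Tr\Phi_U(Y_j)^2$ over an orthonormal basis $(Y_j)$ of this
$(|A|^2-1)$-dimensional space. The sum depends on neither the basis nor $U$. For
$U=\id$ and a product basis, only the $|A_1|^2-1$ elements
$y\otimes\id_{A_2}/\sqrt{|A_2|}$ contribute, and each contributes $|A_2|$. This
proves~\eqref{eq:orthogonal2}.

Let $\Phi_U$ act as the identity on $E$, and let $S_U$ be the sign of
$\Phi_U(\rho_{AE})$, with $S_U^2=\id$. Define
\[
  W:=\frac12\,\EE_U\,\Phi_U^\dagger(S_U), \qquad\text{where}\quad
  \Phi_U^\dagger(S)=U^\dagger(S\otimes\id_{A_2})U
  -\id_A\otimes\frac{\Tr_{A_1}S}{|A_1|}.
\]
Then $\Tr\rho_{AE}W$ is the left side of~\eqref{eq:decoupling},
$\|W\|_\infty\le1$, and $\Tr_AW=0$. We can therefore write
$W=\sum_jY_j\otimes W_j$, and~\eqref{eq:orthogonal2} gives
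$\EE_U\Tr_{A_1}\Phi_U(W)^2=c\Tr_AW^2$. The identity
$\Tr_{A_1}[S\,\Phi_U(V)]=\Tr_A[\Phi_U^\dagger(S)V]$ holds for product operators
$S,V$, hence for all operators, so $\EE_U\Tr_{A_1}[S_U\Phi_U(W)]=2\Tr_AW^2$. As
in~\eqref{eq:square},
\[
  0\le\EE_U\Tr_{A_1}\Big(\frac c2\,S_U-\Phi_U(W)\Big)^2
  =\frac{c^2|A_1|}{4}\,\id_E-c\,\Tr_AW^2 .
\]
Thus $\Tr_AW^2\le\frac\kappa4\id_E$, and Lemma~\ref{lem:mean} completes the
proof.
\end{proof}

\section{Discussion}

A measured divergence is a supremum over measurements. To bound an error by such
a divergence, it is enough to exhibit one good measurement, and the distinguisher
supplies it. A proof that smooths before hashing has the harder job of finding
one approximation of the state that works for every measurement. That is the
step which calls for duality and non-positive operators in~\cite{RT26}. In our
order of argument, smoothing happens only after the problem has become classical.
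No operator is inverted, so singular reference states need no separate analysis.

The construction also makes the hypothesis testing form of~\cite{RC26} explicit.
The test $V=W_+$ satisfies $0\le V\le\id$, $\Tr\rho_{XE}V\ge\Delta$, and
$\Tr_XV^2\le\frac{|\Z|-1}{4}\id_E$. We have not addressed the converse bounds
of~\cite{RT26}, which are separate results. Nor does our argument decide whether
the factor of two for general 2-universal families can be removed.

\appendix

\section{Variational form by separation}\label{app:variational}

Nothing above uses the variational formula of~\cite{RT26}. Since it is useful for
computing the divergence, we show that it too has a short proof. For
$\omega\ge0$, let $\J_\omega(Y)=\frac12(\omega Y+Y\omega)$. If $R=\J_\omega(Y)$
for a Hermitian $Y$, the squared Bures seminorm of $R$ is
$\|R\|_\omega^2=\Tr RY=\Tr\omega Y^2$. This does not depend on the choice of $Y$,
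because $\J_\omega$ is self-adjoint. If there is no such $Y$, then
$\|R\|_\omega=\infty$.

\begin{proposition}[{\cite[Theorem~2]{RT26}}]
For every state $\rho$, operator $\omega\ge0$, and $\ve\in[0,1)$,
\begin{equation}
\begin{aligned}
  Q_2^{\ve,\MM}(\rho\|\omega)
  &=\inf\big\{\|R\|_\omega^2 \;\big|\; R=R^\dagger,\; R\le\rho,\;
    \Tr(\rho-R)\le\ve\big\}\\
  &=\sup_{0\le V\le\id}\frac{(\Tr\rho V-\ve)_+^2}{\Tr\omega V^2}.
\end{aligned}
\end{equation}
With $\Pi$ the projection onto $\ker\omega$, the common value is finite exactly
when $\Tr\rho\Pi\le\ve$, and the infimum is then attained.
\end{proposition}

\begin{proof}
Call the three quantities $Q$, $P$ and $D$, in the order written.
Lemma~\ref{lem:mean} gives $D\le Q$.

To show $Q\le P$, take a feasible $R=\J_\omega(Y)$ and a measurement $(M_i)_i$.
Put $p_i=\Tr M_i\rho$, $q_i=\Tr M_i\omega$ and $r_i=(\Tr M_iR)_+$. Then
$0\le r\le p$ and $\sum_i(p_i-r_i)\le\Tr(\rho-R)\le\ve$, so $r\in\B^\ve(p)$. By
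Cauchy--Schwarz for the Hilbert--Schmidt inner product,
$r_i^2\le|\Tr M_iY\omega|^2\le q_i\Tr M_iY\omega Y$. Hence
$\sum_ir_i^2/q_i\le\Tr\omega Y^2=\|R\|_\omega^2$.

To show $P\le D$ with attainment, assume $D<\infty$. It suffices to prove that
$\rho$ lies in
\[
  \mathcal K=\big\{\J_\omega(Y)+N \;\big|\; Y=Y^\dagger,\;
  \Tr\omega Y^2\le D,\; N\ge0,\; \Tr N\le\ve\big\}.
\]
This set is convex and compact, since $\J_\omega(Y)$ is a real-linear function of
$Y\sqrt\omega$, which ranges over a closed Hilbert--Schmidt ball in a real
subspace. If $\rho\notin\mathcal K$, some Hermitian $B$ strictly separates $\rho$
from $\mathcal K$. Taking $Y$ proportional to $B$ and $N$ supported on a top
eigenvector of $B$, we get
\[
  \Tr\rho B>\max_{K\in\mathcal K}\Tr KB
  \ge\sqrt{D\,\Tr\omega B^2}+\ve\,\|B_+\|_\infty .
\]
In particular $B_+\ne0$. Since $B\le B_+$ and $B_+^2\le B^2$, the test
$V=B_+/\|B_+\|_\infty$ satisfies $\Tr\rho V-\ve>\sqrt{D\,\Tr\omega V^2}$. This
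contradicts the definition of $D$.

Finally, if $\Tr\rho\Pi>\ve$, then $V=\Pi$ gives $D=\infty$. Otherwise
$R=\rho-\Pi\rho\Pi$ is feasible. As $\Pi R\Pi=0$, the equation $R=\J_\omega(Y)$
can be solved entry by entry in an eigenbasis of $\omega$, so $P<\infty$.
\end{proof}

\end{document}
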